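\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title[Quadratically Many Matrices in the Labeled SBM]{Stable Recovery from Outlier Eigenvectors in the Labeled SBM Can Require Quadratically Many Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study exact recovery in the Labeled Stochastic Block Model with $L$ informative labels and logarithmic degrees. The algorithms considered encode the labels numerically in several matrices, use only the outlier eigenvectors, and tolerate vanishing entrywise errors. Gaudio and Liu (2024) showed that $L$ matrices reach the information-theoretic threshold $t_c$ when certain parameter matrices have distinct, nonzero eigenvalues. We determine the worst-case number of matrices without that assumption. If some linear combination of the parameter matrices has nullity at most $\kappa\le L-2$, then $L+(L-1)+\dots+(L-\kappa)$ matrices are as good as any number of matrices, and $L(L+1)/2-1$ matrices are so for every model. Both counts are exact. We construct models, with $t_c$ arbitrarily large, in which these many matrices reach $t_c$ while every smaller number has a threshold of order $t_c^2$. For $L\geq 3$, an optimal algorithm of this kind may therefore have to diagonalize linearly dependent matrices.
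\end{abstract}

\maketitle

\section{Introduction}

Spectral methods find communities in a network by writing the network as a matrix and clustering the entries of a few eigenvectors. When edges come in several types, there are many ways to write down the matrix, and one may use several of them together. It is natural to ask how many are needed.

The standard model for this question is the Labeled Stochastic Block Model (LSBM) of Heimlicher, Lelarge, and Massouli\'e \cite{HLM}. Each pair of vertices carries a label in $\{0,1,\dots,L\}$, whose distribution depends on the two communities. The label $0$ is uninformative, and the probabilities of a label $\ell\ge1$ are described by a $k\times k$ matrix $Q^{(\ell)}$. Gaudio and Liu \cite{GL} showed that the leading eigenvectors of the $L$ label indicator matrices give exact recovery down to the information-theoretic threshold $t_c$. They assume that each $Q^{(\ell)}$, weighted by the community proportions, has distinct and nonzero eigenvalues, and they suggest that non-binary encodings might relax this assumption.

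The indicator matrices span every encoding that sends the label $0$ to zero, so one might expect $L$ well-chosen matrices always to be as good as any number. We show that this is false for every $L\ge3$, and we find the correct count. Define the \emph{corank} of the model to be the smallest nullity of a linear combination of $Q^{(1)},\dots,Q^{(L)}$. Over models of corank at most $\kappa$, the worst-case number of matrices needed to reach the best spectral threshold is exactly
\begin{equation}\label{eq:N}
N(L,\kappa)=\sum_{j=0}^{\min(\kappa,L-2)}(L-j).
\end{equation}
At corank zero, $L$ non-binary encodings reach $t_c$, with no distinctness assumption. For $L\geq3$, corank one already raises the count to $2L-1$. The maximum over all models is $\binom{L+1}{2}-1$, which equals $2,5,9,14$ for $L=2,3,4,5$. In our examples $N(L,\kappa)$ matrices reach $t_c$, while $N(L,\kappa)-1$ matrices lose an arbitrarily large factor and do no better than one matrix, up to a constant.

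Throughout, a spectral algorithm uses only eigenvalues of order at least $\log n$, and it must tolerate errors of size $o(n^{-1/2})$ in the entries of the unit eigenvectors (Definition \ref{def:spectral}). The algorithm of \cite{GL} has both properties. Within this class, the lower bound allows encodings and nonlinear classifiers that are chosen after seeing the graph.

\paragraph*{Related Work}
The information-theoretic threshold of the LSBM is due to Yun and Proutiere \cite{YP}, following Abbe and Sandon \cite{AS} in the unlabeled case. The algorithm of \cite{YP} starts from a randomly weighted sum of the label matrices and then refines its estimate using the edges. Abbe, Fan, Wang, and Zhong \cite{AFWZ} developed the entrywise eigenvector analysis that makes such refinement unnecessary in the symmetric two-community SBM. More recently, Zhou \cite{Zhou} obtained oracle error rates in the unlabeled model from eigenpairs and degrees, assuming a nonsingular block matrix. Gallagher et al.\ \cite{GJBPR} compare individual edge-weight transformations through Chernoff information.

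Apart from \cite{GL}, the closest work is that of Dhara, Gaudio, Mossel, and Sandon \cite{DGMS} on the censored SBM, which is the case $L=2$. With two communities, they prove that one matrix is usually suboptimal and that two are optimal. With more communities, they note that two matrices suffice if some encoding has distinct, nonzero population eigenvalues. They predict that $L$ labels call for $L$ matrices. Our threshold formula (Theorem \ref{thm:threshold}) builds on their geometry of degree profiles and on the leave-one-out method of \cite{AFWZ}. To our knowledge, no earlier work shows that more than $L$ encodings can help. Since $N(2,\kappa)=2$, this cannot happen in the censored SBM.

The sharp upper bound uses a special case of the generalized principal ideal theorem of Eisenbud and Evans \cite{EE}. We include a proof of that case.

\smallskip
\noindent\textbf{Notation}
We write $\one$ for an all-ones vector, $J=\one\one^\top$, and $e_i$ for a standard basis vector. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$, with all model parameters fixed.

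\smallskip
\noindent\textbf{Organization}
Section \ref{sec:model} defines the model and gives the threshold for spectral algorithms with $r$ matrices. Section \ref{sec:algorithm} presents the algorithm and the two main theorems, which are proved in Sections \ref{sec:upper} and \ref{sec:lower}. The Appendix proves the threshold formula.

\section{Model and Spectral Threshold}\label{sec:model}

\subsection{Model Definition}

\begin{definition}
Fix $k,L\ge2$, $t>0$, a positive probability vector $\pi\in\R^k$, and positive probability vectors $q_{ij}=q_{ji}=(q_{ij}^{(\ell)})_{\ell\in[L]}$ for $i,j\in[k]$. Put $\Delta=t\log n$. In $G\sim\mathrm{LSBM}(\pi,q,t,n)$, the communities $\sigma(v)$ of the $n$ vertices are independent with law $\pi$. Given $\sigma$, each pair $\{v,w\}$ independently receives label $\ell\in[L]$ with probability $\frac{\Delta}{n}q^{(\ell)}_{\sigma(v)\sigma(w)}$, and label $0$ otherwise.
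\end{definition}

Let $A^{(\ell)}$ be the adjacency matrix of the pairs with label $\ell$, and let $Q^{(\ell)}=(q^{(\ell)}_{ij})_{i,j}$. For $y\in\R^L$, put
\[A(y)=\sum_\ell y_\ell A^{(\ell)},\qquad Q(y)=\sum_\ell y_\ell Q^{(\ell)}.\]
Then $Q(\one)=J$. The corank is $\min_y\dim\ker Q(y)$, and almost every $y$ attains this minimum.

The \emph{degree profile} $d(v)\in\R^{k\times L}$ has as its $(m,\ell)$ entry the number of vertices of community $m$ joined to $v$ by label $\ell$. Let $\theta_i\in\R^{k\times L}$ have entries $\pi_mq_{im}^{(\ell)}$. We assume that $\theta_1,\dots,\theta_k$ are distinct. Define
\[D_+(i,j)=1-\min_{\lambda\in[0,1]}\sum_{m,\ell}(\theta_i)_{m\ell}^{\lambda}(\theta_j)_{m\ell}^{1-\lambda},\qquad t_c=\Big(\min_{i\ne j}D_+(i,j)\Big)^{-1}.\]
The community partition can be recovered with high probability if $t>t_c$, and it cannot if $t<t_c$ \cite{YP,GL}.

\subsection{Spectral Threshold}
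An \emph{encoding} is a vector $y\in[-1,1]^L$. Up to scaling and adding a multiple of the identity, every assignment of real values to the $L+1$ labels gives a matrix $A(y)+cJ$ with $y$ an encoding and $c\in\R$.

\begin{definition}\label{def:spectral}
A \emph{spectral algorithm with $r$ matrices} has a constant $\gamma>0$ and takes the following steps.
\begin{enumerate}
\item It chooses at most $r$ matrices $A(y)+cJ$.
\item From each, it takes orthogonal eigenvectors of norm $\sqrt n$ whose eigenvalues satisfy $|\lambda|\ge\gamma\log n$. These \emph{outlier eigenvectors} form the columns of a matrix $X$.
\item It applies a map $\Phi$ that sends matrices with the dimensions of $X$ to lists of at most $\exp(n^{o(1)})$ partitions of the vertices, and that commutes with permutations of the rows.
\end{enumerate}
All choices, including that of $\Phi$, may depend on $n$, the parameters, and $G$. The algorithm \emph{succeeds} if, for every sequence $\eta_n\to0$, with high probability the true partition belongs to $\Phi(X')$ for all $X'$ with $\|X'-X\|_\infty\le\eta_n$.
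\end{definition}

Lists are allowed because the algorithm of \cite{GL} produces $2^{kL}$ candidates, one for each choice of eigenvector signs, and selects among them using $G$. Their proof separates the linear scores by a constant margin in our scaling. Under their hypotheses, their algorithm therefore succeeds in the above sense.

Let $K(y)=\ker Q(y)\cap\one^\perp$. For all but at most one $c\in\R$,
\begin{equation}\label{eq:shift}
\ker(Q(y)+cJ)=K(y).
\end{equation}
Indeed, if \eqref{eq:shift} fails at $c$ and $c'$, the two kernels contain vectors $z,z'\notin\one^\perp$. Symmetry of $Q(y)$ gives $(c-c')(\one^\top z)(\one^\top z')=0$, so $c=c'$. Since $Q(y)+cJ=Q(y+c\one)$, the dimension of $K(y)$ is at least the corank. Hence
\begin{equation}\label{eq:generic}
\text{for almost every $y$,}\quad K(y)=\ker Q(y)\ \text{ and its dimension is the corank.}
\end{equation}

For a set $\cY$ of encodings, define the \emph{invisible space}
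\[\cZ(\cY)=\{Z\in\R^{k\times L}: Zy\in K(y)\text{ for all }y\in\cY\}.\]
For $x\in\R^{k\times L}$ with nonnegative entries, let
\[I_i(x)=\sum_{m,\ell}\Big(x_{m\ell}\log\frac{x_{m\ell}}{(\theta_i)_{m\ell}}-x_{m\ell}+(\theta_i)_{m\ell}\Big).\]
This is the dissonance of \cite{DGMS}. It is convex and continuous, vanishes at $\theta_i$, and has compact sublevel sets. Put
\begin{gather*}
D_\cY(i,j)=\min\big\{\max(I_i(x),I_j(x')):\ x,x'\ge0,\ x-x'\in\cZ(\cY)\big\},\\
t(\cY)=\Big(\min_{i\neq j}D_\cY(i,j)\Big)^{-1},\qquad t_r=\inf_{|\cY|\le r}t(\cY).
\end{gather*}
When $\cY$ is the set of all encodings we write $\cZ_\star$, $D_\star$, and $t_\star$. Thus
\[\cZ_\star=\{Z:\ \one^\top Z=0\text{ and }Q(y)Zy=0\text{ for all }y\in\R^L\}.\]

\emph{Single linkage} joins two rows of $X$ when their distance is at most a given radius. It returns the connected components at the least radius for which there are at most $k$ of them. The following result, proved in the Appendix, shows that $t_r$ is the sharp threshold for $r$ matrices.

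\begin{theorem}\label{thm:threshold}
Let $G\sim\mathrm{LSBM}(\pi,q,t,n)$.
\begin{enumerate}
\item Let $\cY$ be a fixed finite set of encodings with $t>t(\cY)$. For $y\in\cY$, let $c_y$ satisfy \eqref{eq:shift}. Form $X$ from the eigenvectors of the matrices $A(y)+c_y\frac\Delta nJ$ with $|\lambda|>(\log n)^{3/4}$. Then single linkage on $X$ is a spectral algorithm that succeeds.
\item If $t<t_r$, then no spectral algorithm with $r$ matrices succeeds.
\end{enumerate}
\end{theorem}

We have $t_1\ge t_2\ge\dots\ge t_\star\ge t_c$, the last inequality by Lemma \ref{lem:dual}(c) below. Our question is how large $r$ must be for $t_r=t_\star$.

\section{Spectral Algorithm}\label{sec:algorithm}

We first explain why linearly dependent matrices can help. An outlier eigenvector of $A(y)$ is close in Euclidean norm to a vector that is constant on communities, with values $a\in\operatorname{Im}Q(y)$. To first order, its entry at $v$ is proportional to $a^\top d(v)y$. The outlier eigenvectors of $A(y)$ therefore reveal
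\[Q(y)\,d(v)\,y.\]
If $Q(y)$ is invertible, this is equivalent to $d(v)y$, which is linear in $y$, and a basis of encodings reveals everything. If $Q(y)$ is always singular, the first factor cannot be removed and the dependence on $y$ is quadratic. For instance, the eigenvectors of $A^{(1)}+A^{(2)}$ bring in the cross term $Q^{(1)}d(v)e_2+Q^{(2)}d(v)e_1$, which those of $A^{(1)}$ and $A^{(2)}$ need not determine.

A quadratic map is determined by its values at a basis and at all pairwise sums. At corank $\kappa$, it turns out that we need only the sums involving the first $\kappa$ vectors of a random basis.

\begin{algo}\label{alg}
The input is $G$, $k$, and an upper bound $\kappa$ on the corank. The output is a partition of the vertices.
\begin{enumerate}
\item Draw $b_1,\dots,b_L$ independently and uniformly from $[-\frac12,\frac12]^L$, and set
\[\cY=\{b_1,\dots,b_L\}\cup\{b_i+b_j:\ 1\le i\le\min(\kappa,L-2),\ i<j\le L\}.\]
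\item For each $y\in\cY$, compute the eigenvectors of $A(y)$ with $|\lambda|>(\log n)^{3/4}$. Scale them to norm $\sqrt n$ and collect them as the columns of $X$.
\item Return the single linkage partition of the rows of $X$.
\end{enumerate}
\end{algo}

The algorithm uses $N(L,\kappa)$ matrices. It needs neither $\pi$ nor $q$, since $\kappa=k$ is always a valid input.

\begin{theorem}\label{thm:upper}
Suppose the corank is at most $\kappa$. Then $t_{N(L,\kappa)}=t_\star$. For almost every fixed draw of $b_1,\dots,b_L$ and every $t>t_\star$, Algorithm \ref{alg} succeeds, and in particular returns the true partition with high probability. Moreover, $t_\star=t_c$ whenever $\cZ_\star=\{0\}$, which holds at corank zero.
\end{theorem}

The hypothesis of \cite{GL} implies corank zero, so Theorem \ref{thm:upper} extends their guarantee for $L$ matrices. The next result shows that no matrix can be saved.

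\begin{theorem}\label{thm:lower}
Let $L\ge2$, $0\le\kappa\le L-2$, and $N=N(L,\kappa)$. For every sufficiently small $\eps>0$, there is an LSBM of corank $\kappa$, with $k=3L+2N+3$ equally likely communities, such that
\[t_N=t_c=\Theta(\eps^{-1}),\qquad\text{while}\qquad t_r=\Theta(\eps^{-2})\quad\text{for all }1\le r<N.\]
The implied constants depend only on $L$.
\end{theorem}

For fixed $k$ and $L$, the loss cannot be of larger order, since $t_1=O(t_c^2)$ in every model (Lemma \ref{lem:dual}(d)).

\section{Proof of Exact Recovery}\label{sec:upper}

The proof of Theorem \ref{thm:upper} rests on two algebraic lemmas. In this section, put $m=\kappa+2$ and $R=\R[s_1,\dots,s_m]$. The first lemma is the special case of \cite{EE} that we need. The determinant congruence in its proof is classical; see Wiebe \cite{Wiebe}.

\begin{lemma}\label{lem:EE}
Let $P=\sum_{j=1}^ms_jP_j$ with $P_j\in\R^{k\times k}$. Suppose that $\ker P$ has dimension at most $\kappa$ over the fraction field of $R$. If $w\in\R^k$ and $p\ge1$ satisfy $s_i^pw\in PR^k$ for all $i\in[m]$, then $w=0$.
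\end{lemma}

\begin{proof}
Suppose that $\|w\|=1$ and $Pz_i=s_i^pw$ with $z_i\in R^k$. Over the fraction field, the preimage under $P$ of the line through $w$ has dimension at most $\kappa+1<m$. Hence $z_1,\dots,z_m$ are linearly dependent. So are the vectors $g_i=(w^\top P_jz_i)_{j\in[m]}\in R^m$, which gives $g_1\wedge\dots\wedge g_m=0$.

Let $\partial$ be the $R$-linear antiderivation of the exterior algebra of $R^m$ with $\partial e_j=s_j$. Put $g_i'=s_i^{p-1}e_i$. Then $\partial g_i=w^\top Pz_i=s_i^p=\partial g_i'$. Every relation among $s_1,\dots,s_m$ is an $R$-linear combination of the relations $s_ae_b-s_be_a$. Thus $g_i-g_i'=\partial\omega_i$ for some $\omega_i\in\bigwedge^2R^m$.

Let $\mathfrak a$ be the ideal $(s_1^p,\dots,s_m^p)$, and let $\psi$ be a wedge product of $m-1$ vectors taken from the $g_j$ and $g_j'$. The coefficients of $\partial\psi$ lie in $\mathfrak a$. Also $\omega_i\wedge\psi=0$, because it has degree $m+1$. Applying $\partial$ gives
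\[(g_i-g_i')\wedge\psi=-\omega_i\wedge\partial\psi\equiv0\pmod{\mathfrak a}.\]
We may therefore replace $g_i$ by $g_i'$ one index at a time, obtaining
\[0=g_1\wedge\dots\wedge g_m\equiv(s_1\cdots s_m)^{p-1}\,e_1\wedge\dots\wedge e_m\pmod{\mathfrak a}.\]
This is impossible, since no $s_i^p$ divides $(s_1\cdots s_m)^{p-1}$.
\end{proof}

The second lemma says that on a typical subspace of dimension $\kappa+2$, the map $y\mapsto Q(y)Zy$ cannot consist of one cross term.

\begin{lemma}\label{lem:cross}
Suppose the corank is at most $\kappa$. For almost every $B\in\R^{L\times m}$, there are no $Z\in\R^{k\times m}$ and nonzero $w\in\R^k$ such that
\[Q(Bs)Zs=s_1s_2\,w\qquad\text{for all }s\in\R^m.\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of $B$ for which such $Z$ and $w$ exist. Normalizing $\|w\|=1$ shows that $\mathcal B$ is a projection of a closed set, so it is measurable.

Fix a matrix $B$ whose first column $y$ has $\dim\ker Q(y)\le\kappa$, as almost every $B$ does. Then $P=Q(Bs)$ has rank at least $k-\kappa$ over the fraction field, so Lemma \ref{lem:EE} applies to it. Let $M=R^k/PR^k$ and $\mathfrak m=(s_1,\dots,s_m)$. Let $M_0\subseteq M$ consist of the elements annihilated by a power of $\mathfrak m$.

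No nonzero element of $M/M_0$ is annihilated by $\mathfrak m$. Hence $\mathfrak m$ is not among the finitely many associated primes of $M/M_0$, and each of those primes meets the space of linear forms in a proper subspace. Their union is the set of zero divisors on $M/M_0$. So almost every linear form acts injectively on $M/M_0$. If $h_1,h_2$ are two such forms, $w\in\R^k$, and $h_1h_2w\in PR^k$, then the class of $w$ lies in $M_0$. Lemma \ref{lem:EE} then gives $w=0$.

Let $H$ be an invertible $m\times m$ matrix whose first two rows are such forms. If $BH^{-1}$ belonged to $\mathcal B$, substituting $Hs$ for $s$ would give $PZHs=h_1h_2w$ with $w\neq0$. Thus $BH^{-1}\notin\mathcal B$ for almost every pair $(B,H)$. By Fubini's theorem, there is one invertible $H$ for which this holds for almost every $B$. Hence $\mathcal B$ has measure zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
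Almost surely $b_1,\dots,b_L$ is a basis in which $\one$ has no zero coordinate. If $m\le L$, then almost surely every ordered choice of $m$ of these vectors also satisfies the conclusion of Lemma \ref{lem:cross}. We show that $\cZ(\cY)=\cZ_\star$ for such a draw.

Let $Z\in\cZ(\cY)$. Since $\one^\top Zb_i=0$ for all $i$, we have $\one^\top Z=0$. Put $F(y)=Q(y)Zy$ and write
\[F\Big(\sum_i\xi_ib_i\Big)=\sum_{i\le j}\xi_i\xi_j\,w_{ij},\qquad w_{ij}\in\R^k.\]
Because $F$ vanishes on $\cY$, we have $w_{ii}=0$ for all $i$, and $w_{ij}=0$ whenever $i\le\min(\kappa,L-2)$.

If $\kappa\ge L-2$, only $w_{L-1,L}$ remains. It vanishes because $F(\one)=JZ\one=0$. Otherwise, take $\kappa<i<j$ and let $B$ have columns $b_i,b_j,b_1,\dots,b_\kappa$. Then
\[Q(Bs)(ZB)s=F(Bs)=s_1s_2w_{ij},\]
so $w_{ij}=0$ by Lemma \ref{lem:cross}. In both cases $F=0$, that is, $Z\in\cZ_\star$.

Hence $t(\cY)=t_\star$. By \eqref{eq:generic}, almost surely we may take $c_y=0$ for all $y\in\cY$. Theorem \ref{thm:threshold}(1) now gives the guarantee for Algorithm \ref{alg}. At corank zero, any $Z\in\cZ_\star$ has $Zy=0$ for almost every $y$, so $\cZ_\star=\{0\}$. Finally, $\cZ_\star=\{0\}$ implies $t_\star=t_c$ by Lemma \ref{lem:dual}(c).
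\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

We begin with estimates that hold in every model. From $\log z\le z-1$ we get
\begin{equation}\label{eq:chi}
I_i(x)\le\sum_{m,\ell}\frac{(x_{m\ell}-(\theta_i)_{m\ell})^2}{(\theta_i)_{m\ell}}.
\end{equation}
In the next lemma and its proof, powers, ratios, exponentials, and logarithms of matrices are entrywise.

\begin{lemma}\label{lem:dual}
Let $\cY$ be a set of encodings and let $i\ne j$.
\begin{enumerate}
\item[(a)] If $W\perp\cZ(\cY)$ and $\|W\|_\infty\le1$, then $2D_\cY(i,j)\ge\langle\theta_i-\theta_j,W\rangle-\langle\theta_i+\theta_j,W^2\rangle$.
\item[(b)] If $y\in\cY$, then $D_\cY(i,j)\ge\frac1{16}\sum_m\pi_m\big((q_{im}-q_{jm})^\top y\big)^2$.
\item[(c)] $D_\cY(i,j)\le D_+(i,j)$, with equality if $\log(\theta_i/\theta_j)\perp\cZ(\cY)$.
\item[(d)] $t_1\le4k^6L^2t_c^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $U\in\R^{k\times L}$, Fenchel's inequality gives
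\begin{equation}\label{eq:fenchel}
I_i(x)\ge\langle U,x\rangle-\langle\theta_i,e^U-1\rangle.
\end{equation}

(a) Let $x-x'\in\cZ(\cY)$. Apply \eqref{eq:fenchel} to $I_i(x)$ with $U=-W$ and to $I_j(x')$ with $U=W$. Add the results and use $e^z\le1+z+z^2$ for $|z|\le1$.

(b) Let $a=Q(y)(e_i-e_j)$ and $W=\frac14ay^\top$. Then $\|W\|_\infty\le\frac12$, and $\langle W,Z\rangle=\frac14a^\top Zy=0$ for $Z\in\cZ(\cY)$. The right side of (a) is at least $(\frac14-\frac18)\sum_m\pi_ma_m^2$.

(c) Put $\Lambda=\log(\theta_i/\theta_j)$. The function minimized in $D_+$ is strictly convex and equals $1$ at both endpoints, so its minimizer $\lambda$ is interior. Stationarity says that the entrywise product $x_0=\theta_i^\lambda\theta_j^{1-\lambda}$ is orthogonal to $\Lambda$. Hence $I_i(x_0)=I_j(x_0)=D_+(i,j)$, which proves the inequality. Next, \eqref{eq:fenchel} gives
\[I_i(x)\ge D_+(i,j)-(1-\lambda)\langle\Lambda,x\rangle,\qquad I_j(x')\ge D_+(i,j)+\lambda\langle\Lambda,x'\rangle.\]
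If $\langle\Lambda,x-x'\rangle=0$, one of the right sides is at least $D_+(i,j)$.

(d) The divergence $D_+(i,j)$ is at most the total variation distance between $\theta_i$ and $\theta_j$. So $\theta_i-\theta_j$ has a row $b^\top$ with $\|b\|_\infty\ge2/(kLt_c)$. For $y$ uniform on $[-1,1]^L$, the probability that $|b^\top y|\le\|b\|_\infty/k^2$ is at most $k^{-2}$. Some $y$ therefore has $|b^\top y|\ge2/(k^3Lt_c)$ for all pairs $i<j$ at once. The sum in (b) is at least $(b^\top y)^2$, which gives the claim.
\end{proof}

The model will contain $N$ pairs of nearly identical communities, each distinguished mainly by one or two rare entries of the degree profile. Any $N-1$ encodings will leave an invisible direction that cancels the difference in the rare entries of some pair.

\subsection{Construction}
Fix a subspace $V\subseteq\one^\perp\subset\R^L$ of dimension $\kappa+1$. Let $\cM$ be the space of $L\times L$ matrices with columns in $V$, and let $\cM_0$ be its subspace of antisymmetric matrices. Then
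\begin{equation}\label{eq:dim}
\dim\cM-\dim\cM_0=(\kappa+1)L-\binom{\kappa+1}2=N.
\end{equation}
Call $T\subset[L]^2$ a \emph{test set} in either of the following cases:
\begin{itemize}
\item $T=\{(a,b)\}$, and $M_{ab}=0$ for all $M\in\cM_0$;
\item $T=\{(a,b),(b,a)\}$, and $M_{ab}\ne0$ for some $M\in\cM_0$.
\end{itemize}
Let $f_T(M)=\sum_{(a,b)\in T}M_{ab}$. Each $f_T$ vanishes on $\cM_0$. If all of them vanish at $M\in\cM$, then $M_{ab}+M_{ba}=0$ for all $a,b$. By \eqref{eq:dim}, we can fix a family $\cT$ of $N$ test sets whose functionals have common kernel $\cM_0$ in $\cM$.

\begin{lemma}\label{lem:test}
There is a constant $C$ with the following property. For every subspace $\cM'$ with $\cM_0\subsetneq\cM'\subseteq\cM$, there are $T\in\cT$ and $M\in\cM'$ such that $\|M\|_\infty\le C$ and $M_{ab}=1$ for all $(a,b)\in T$.
\end{lemma}

\begin{proof}
The function $\max_{T\in\cT}|f_T(M)|/|T|$ is a norm on $\cM\cap\cM_0^\perp$. Take $M\in\cM'\cap\cM_0^\perp$ of norm one, with its sign chosen so that $f_T(M)=|T|$ for some $T$. Its entries are bounded independently of $\cM'$. If $|T|=1$, we are done. Otherwise $M_{ab}+M_{ba}=2$. Add to $M$ the matrix $(1-M_{ab})M^0$, where $M^0\in\cM_0$ depends only on $T$ and has $M^0_{ab}=1$.
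\end{proof}

The communities are
\begin{itemize}
\item $3L$ \emph{probes} $(a,h)\in[L]\times[3]$;
\item one \emph{hub} $o$;
\item two \emph{twins} $T_1,T_2$ for each $T\in\cT\cup\{\emptyset\}$.
\end{itemize}
Let $\pi$ be uniform. Define a linear map $\iota:\R^L\to\R^k$ by giving $\iota\xi$ the entries $\xi_a,2\xi_a,-3\xi_a$ at the probes $(a,1),(a,2),(a,3)$, and zero elsewhere. In $\R^L$, put
\[\mu=\frac{\one}{L},\qquad\nu=\frac{e_1-e_2}{4L},\qquad\nu_b=\frac{e_b-\mu}{L-1}\quad(b\in[L]).\]
We now specify the symmetric array $q$.

\emph{Hub and probe.} Let $q_{o,(a,1)}=\frac12(\mu+e_a)$ and $q_{o,(a,2)}=q_{o,(a,3)}=\mu$.

\emph{Twin and probe.} For $(a,b)\in T$, let $p_{T,(a,1)}=\mu-\nu_b$ and $p_{T,(a,2)}=\mu+\frac12\nu_b$. For all other probes $m$, let $p_{T,m}=\mu$. Set
\[q_{T_j,m}=(1-j\eps)\,p_{T,m}+j\eps\mu,\qquad j=1,2.\]

\emph{Two probes.} Let $q_{mm'}=\mu-\Pi_{mm'}\nu$, where $\Pi$ is the orthogonal projection of the probe coordinates onto the orthogonal complement of $\iota V$.

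\emph{Two non-probes.} Let $q_{mm'}=\mu+\Sigma_{mm'}\nu$. Here $\Sigma$ is block diagonal, with block $(1)$ for the hub and block
\[\begin{pmatrix}1+\delta_T&1\\1&1+\delta_T\end{pmatrix}\]
for the twins $T_1,T_2$. We take $\delta_T=\eps$ for $T\in\cT$, and $\delta_\emptyset=\sqrt\eps/4$.

For small $\eps>0$, these are positive probability vectors. Call the entries $((a,1),b)$ with $(a,b)\in T$ the \emph{rare entries} of $T$. Directly from the definitions,
\begin{equation}\label{eq:rare}
\theta_{T_j}\text{ equals }\frac{j\eps}{kL}\text{ at the rare entries of $T$, and is at least }\frac1{2kL}\text{ elsewhere.}
\end{equation}
Also $\|\theta_{T_1}-\theta_{T_2}\|_\infty=O(\eps)$ for $T\in\cT$.

\subsection{Analysis}

\begin{lemma}\label{lem:kernel}
For every $y$, we have $K(y)\supseteq\iota(V\cap y^\perp)$, with equality if $\nu^\top y\ne0$. The model has corank $\kappa$, and $\cZ_\star=\iota\cM_0$.
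\end{lemma}

\begin{proof}
Let $\xi\in V$. Then $\one^\top\iota\xi=0$, and we claim that
\begin{equation}\label{eq:hub}
Q(y)\iota\xi=\tfrac12(y^\top\xi)\,e_o.
\end{equation}
The probe coordinates vanish because $\Pi$ annihilates $\iota V$. The twin coordinates vanish because $q_{T_j,(a,1)}+2q_{T_j,(a,2)}-3q_{T_j,(a,3)}=0$ for every $a$. The hub coordinate is $\frac12\sum_a\xi_a(y_a-\mu^\top y)$, which equals $\frac12y^\top\xi$ since $\xi\perp\one$. This proves \eqref{eq:hub} and the inclusion.

Now suppose $\alpha=\nu^\top y\ne0$, and let $z\in K(y)$. Write $z=(z',z'')$ with the non-probe coordinates first. Since $Jz=0$,
\[0=\big(Q(y)-(\mu^\top y)J\big)z=\begin{pmatrix}\alpha\Sigma&H\\H^\top&-\alpha\Pi\end{pmatrix}\begin{pmatrix}z'\\z''\end{pmatrix}\]
for some matrix $H$. Taking the inner product with $(z',-z'')$ gives $z'^\top\Sigma z'+z''^\top\Pi z''=0$. As $\Sigma$ is positive definite, $z'=0$ and $z\in\iota V$. Then \eqref{eq:hub} gives $z\in\iota(V\cap y^\perp)$.

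For almost every $y$, this space has dimension $\kappa$, so the corank is $\kappa$ by \eqref{eq:generic}. If $Z\in\cZ_\star$, then $Zy\in\iota V$ for a dense set of $y$, so $Z=\iota M$ with $M\in\cM$. By \eqref{eq:hub}, $\iota M\in\cZ_\star$ exactly when $y^\top My=0$ for all $y$, that is, when $M\in\cM_0$.
\end{proof}

\begin{lemma}\label{lem:optimal}
For small $\eps$, we have $t_\star=t_c=\Theta(\eps^{-1})$.
\end{lemma}

\begin{proof}
First consider communities $i\neq j$ that do not form a pair of twins. We check that $\theta_i\ne\theta_j$ even at $\eps=0$. If both are probes, then $\Pi(e_i-e_j)\ne0$, because a nonzero vector in $\iota V$ has at least three nonzero entries. If $i$ is not a probe, then $\|q_{ii}-\mu\|_\infty=1/(4L)$, whereas $\|q_{ji}-\mu\|_\infty$ is either $0$ or at least $1/(2L)$. By continuity and Lemma \ref{lem:dual}(b), $D_\star(i,j)$ stays bounded away from zero as $\eps\to0$.

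Next let $T\in\cT$, and let $W$ equal $\frac16$ at the rare entries of $T$ and zero elsewhere. For $M\in\cM_0$ we have $\langle W,\iota M\rangle=f_T(M)/6=0$, so $W\perp\cZ_\star$. Lemma \ref{lem:dual}(a) and \eqref{eq:rare} give
\[D_\star(T_2,T_1)\ge\frac{|T|\,\eps}{2kL}\Big(\frac16-\frac3{36}\Big)\ge\frac{\eps}{24kL}.\]

Finally, $\theta_{\emptyset_1}$ and $\theta_{\emptyset_2}$ differ in exactly four entries, each by $\delta_\emptyset/(4kL)$. These entries lie in non-probe rows, where every element of $\cZ_\star$ vanishes. Lemma \ref{lem:dual}(c), \eqref{eq:chi}, and \eqref{eq:rare} give
\[D_+(\emptyset_1,\emptyset_2)=D_\star(\emptyset_1,\emptyset_2)\le I_{\emptyset_2}(\theta_{\emptyset_1})\le\frac{\delta_\emptyset^2}{2kL}=\frac{\eps}{32kL}.\]
By Lemma \ref{lem:dual}(b) with $y=e_1$, this divergence is also $\Omega(\eps)$. Thus the pair $(\emptyset_1,\emptyset_2)$ minimizes $D_\star$. Since $D_+\ge D_\star$ for all pairs, it also minimizes $D_+$, with the same value.
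\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Theorem \ref{thm:upper} and Lemmas \ref{lem:kernel} and \ref{lem:optimal} give $t_N=t_c=\Theta(\eps^{-1})$. Lemma \ref{lem:dual}(d) then gives $t_r=O(\eps^{-2})$ for all $r\ge1$.

Let $\cY$ be any set of at most $N-1$ encodings, and put
\[\cM'=\{M\in\cM:\ y^\top My=0\text{ for all }y\in\cY\}.\]
By \eqref{eq:dim}, this space strictly contains $\cM_0$. By Lemma \ref{lem:kernel}, $\iota\cM'\subseteq\cZ(\cY)$. Take $T$ and $M$ from Lemma \ref{lem:test}, and set
\[x=\theta_{T_1},\qquad x'=\theta_{T_1}+\frac{\eps}{kL}\,\iota M.\]
Then $x-x'\in\cZ(\cY)$ and $I_{T_1}(x)=0$. At the rare entries of $T$, the matrix $x'$ agrees exactly with $\theta_{T_2}$. At every other entry they differ by $O(\eps)$, and $\theta_{T_2}$ is at least $1/(2kL)$. So $x'\ge0$ for small $\eps$, and \eqref{eq:chi} gives $I_{T_2}(x')=O(\eps^2)$.

Hence $D_\cY(T_1,T_2)=O(\eps^2)$, with a constant independent of $\cY$. It follows that $t_{N-1}=\Omega(\eps^{-2})$.
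\end{proof}

\section{Conclusion}

For the spectral algorithms of Definition \ref{def:spectral}, the worst-case number of matrices over models of corank at most $\kappa$ is $N(L,\kappa)$. Non-binary encodings do relax the eigenvalue assumption of \cite{GL}, since $L$ of them reach $t_c$ at corank zero. For $L\geq3$ this fails at corank one, even in models where more encodings reach $t_c$.

Our lower bound is a worst-case statement. Models of positive corank form a set of measure zero, and we do not address the question in \cite{GL} of how many matrices typical parameters need. We also do not claim that $t_\star=t_c$ in every model. The lower bound does not cover bulk eigenvectors, decoders that rely on finer entrywise precision, or matrices built by normalization, concatenation, or multiplication.

Our examples have $O((\kappa+1)L)$ communities. It would be interesting to determine the worst-case number of matrices when $k$ is much smaller than this.

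\appendix
\section{Proof of Theorem \ref{thm:threshold}}

We condition on an assignment $\sigma$ whose community sizes satisfy $|n_i-n\pi_i|\le n^{2/3}$, which holds with high probability. Let $S\in\{0,1\}^{n\times k}$ be the membership matrix, and put $E^{(\ell)}=A^{(\ell)}-\frac\Delta nSQ^{(\ell)}S^\top$. Write $w\sim v$ if the pair $\{v,w\}$ has a nonzero label. The constants $C$ below may depend on the model and on $\gamma$.

We use \cite[Theorem 5.2]{LR}. It states that if a graph has independent edges with probabilities at most $\Delta/n$, where $\Delta\ge c_0\log n$, then its adjacency matrix is within $C(c_0)\sqrt\Delta$ of its mean in operator norm, with probability at least $1-1/n$. Together with a Chernoff bound, this shows that with high probability
\begin{equation}\label{eq:good}
\max_\ell\|E^{(\ell)}\|\le C\sqrt\Delta\qquad\text{and}\qquad\max_v|\{w:w\sim v\}|\le C\Delta.
\end{equation}

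The first lemma is a version of the entrywise approximation of \cite{AFWZ}. It holds for all encodings at once and needs no gap between outlier eigenvalues.

\begin{lemma}\label{lem:entry}
Fix $\gamma>0$. With high probability, the following holds for every encoding $y$, every $c\in\R$, and every eigenpair $(\lambda,u)$ of $A(y)+cJ$ with $|\lambda|\ge\gamma\log n$ and $\|u\|=\sqrt n$. There are $a\in K(y)^\perp$ and $\beta\in\R$ with $\|a\|\le C$, $\|u-Sa\|\le C\sqrt{n/\Delta}$, and
\[\max_v\big|u_v-\beta-\lambda^{-1}a^\top d(v)y\big|\le\frac{C}{\log\log n}.\]
\end{lemma}

\begin{proof}
We first define an event that does not involve $y$, $c$, or $u$. Let $E_v^{(\ell)}$ be $E^{(\ell)}$ with row and column $v$ set to zero. With entrywise absolute values, put
\[\Gamma_v=\sum_{p\ge1}(\gamma\log n)^{-p}\sum_{\ell_1,\dots,\ell_p\in[L]}\ \sum_{j\in[k]}\big|E_v^{(\ell_1)}\cdots E_v^{(\ell_p)}Se_j\big|,\qquad B_v=\{w:(\Gamma_v)_w>\Delta^{-1/4}\}.\]
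On \eqref{eq:good}, summing a geometric series gives $\|\Gamma_v\|\le C\sqrt{n/\Delta}$, so $|B_v|\le Cn/\sqrt\Delta$. The set $B_v$ is independent of the labels incident to $v$. Given any $B_v$ obeying this size bound, the number of neighbors of $v$ in $B_v$ is binomial with mean at most $C\sqrt\Delta$. It reaches $b=\lceil5\log n/\log\log n\rceil$ with probability at most $(eC\sqrt\Delta/b)^b=n^{-5/2+o(1)}$. So with high probability \eqref{eq:good} holds and every $v$ has at most $b$ neighbors in $B_v$. The rest of the proof is deterministic.

Put $H=\lambda^{-1}\sum_\ell y_\ell E^{(\ell)}$, so that $\|H\|\le C/\sqrt\Delta$. The eigenvalue equation reads $u=Hu+z$, where
\[z=Sa,\qquad a=\frac{\Delta}{\lambda n}Q(y)S^\top u+\beta\one,\qquad\beta=\frac{c\,\one^\top u}{\lambda}.\]
Thus $a\in\operatorname{Im}Q(y)+\R\one=K(y)^\perp$ and $\|u-z\|\le C\sqrt{n/\Delta}$. In particular $\|z\|\le2\sqrt n$, so $\|a\|\le C$. The first term in $a$ is bounded, so $|\beta|\le C$ as well.

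Fix $v$. Let $H_v$ be $H$ with row and column $v$ set to zero, and let $h$ be column $v$ of $H$ with entry $v$ set to zero. Solving $u=Hu+z$ on the coordinates other than $v$ shows that, on those coordinates,
\[u-z=\sum_{p\ge1}H_v^pz+u_v(I-H_v)^{-1}h.\]
The first term is bounded entrywise by $C\Gamma_v$. The second has norm at most $C|u_v|/\sqrt\Delta$, so its absolute values sum to at most $C|u_v|$ over the neighbors of $v$. We use these bounds for neighbors outside $B_v$, and the bound $|u_w-z_w|\le\|u\|_\infty+C$ for neighbors inside. This gives
\[\sum_{w\sim v}|u_w-z_w|\le b(\|u\|_\infty+C)+C\Delta^{3/4}+C|u_v|.\]
Since $u_v=\beta+\lambda^{-1}(A(y)u)_v$ and $(A(y)z)_v=a^\top d(v)y$, we obtain
\[\big|u_v-\beta-\lambda^{-1}a^\top d(v)y\big|\le\frac{C(1+\|u\|_\infty)}{\log\log n}.\]
The quantity $\beta+\lambda^{-1}a^\top d(v)y$ is bounded by \eqref{eq:good}. Maximizing over $v$ gives $\|u\|_\infty\le C$ for large $n$, and the lemma follows.
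\end{proof}

The second lemma describes which profiles occur. For $L=2$ it is due to \cite{DGMS}, whose proof we follow. Let $\mathcal C_i(\alpha)=\{x\ge0:I_i(x)\le\alpha\}$.

\begin{lemma}\label{lem:profile}
Fix $\alpha>0$. The following hold with high probability.
\begin{enumerate}
\item[(a)] If $t\alpha>1$, then $d(v)/\Delta\in\mathcal C_{\sigma(v)}(\alpha)$ for all $v$.
\item[(b)] If $t\alpha<1$, then for all $i$ and all $x\in\mathcal C_i(\alpha)$, at least $n^{(1-t\alpha)/2}$ vertices of community $i$ have profile $\lfloor\Delta x\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be a fixed set of at most $n/\log^2n$ vertices, and let $v\in U$ lie in community $i$. The label counts from $v$ to the parts of the $k$ communities outside $U$ are independent multinomial vectors. Uniformly over nonnegative integer matrices $D$ with entries $O(\log n)$, these counts equal $D$ with probability
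\begin{equation}\label{eq:poisson}
(1+o(1))\prod_{m,\ell}e^{-\Delta(\theta_i)_{m\ell}}\frac{(\Delta(\theta_i)_{m\ell})^{D_{m\ell}}}{D_{m\ell}!}=n^{-tI_i(D/\Delta)+o(1)},
\end{equation}
where the equality is Stirling's formula. There are only $(\log n)^{O(1)}$ such $D$. Taking $U=\{v\}$, a union bound and \eqref{eq:good} prove (a).

For (b), let $U$ consist of $\lfloor n/\log^2n\rfloor$ vertices of community $i$. The expected number of nonzero labels inside $U$ is $o(|U|)$. So with high probability at least half the vertices of $U$ have no neighbor in $U$. Given the labels inside $U$, the profiles of these vertices are independent and obey \eqref{eq:poisson}. The number equal to $\lfloor\Delta x\rfloor$ is binomial with mean at least $n^{1-t\alpha-o(1)}$, uniformly over $x\in\mathcal C_i(\alpha)$. A Chernoff bound and a union bound over the possible profiles prove (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
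(1) Here constants may also depend on $\cY$ and the $c_y$. For $y\in\cY$, the matrix $\frac\Delta nS(Q(y)+c_yJ)S^\top$ has exactly $\dim K(y)^\perp$ nonzero eigenvalues, each of order $\log n$ in absolute value. By \eqref{eq:good} and Weyl's inequality, the algorithm retains the same number of eigenvectors, and their eigenvalues also have order $\log n$. It is therefore a spectral algorithm for some $\gamma>0$.

The retained eigenvectors are orthogonal, so the associated vectors $a$ of Lemma \ref{lem:entry} are orthonormal up to $o(1)$ in the inner product $\sum_m\pi_ma_ma'_m$. They thus form a basis of $K(y)^\perp$ with bounded condition number. Put $x_v=d(v)/\Delta$, and let $X_v$ be row $v$ of $X$. Lemma \ref{lem:entry} gives, uniformly in $v$ and $w$,
\begin{equation}\label{eq:dist}
\frac1C\sum_{y\in\cY}\operatorname{dist}\big((x_v-x_w)y,K(y)\big)-o(1)\le\|X_v-X_w\|\le C\|x_v-x_w\|+o(1).
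\end{equation}

Choose $\alpha$ with $1/t<\alpha<1/t(\cY)$. For $i\ne j$, the compact set $\mathcal C_i(\alpha)-\mathcal C_j(\alpha)$ is disjoint from $\cZ(\cY)$. The sum in \eqref{eq:dist} is a seminorm of $x_v-x_w$ with kernel $\cZ(\cY)$. By Lemma \ref{lem:profile}(a), rows from different communities are therefore at distance at least some constant $\delta>0$.

Now fix $\xi>0$. By convexity, contracting $\mathcal C_i(\alpha_+)$ toward $\theta_i$ by the factor $\alpha_-/\alpha_+$ maps it into $\mathcal C_i(\alpha_-)$. We can thus choose $\alpha_-<1/t<\alpha_+$ so that every point of $\mathcal C_i(\alpha_+)$ is within $\xi$ of $\mathcal C_i(\alpha_-)$. By Lemma \ref{lem:profile}, every $x_v$ from community $i$ lies in the larger set, and every point of the smaller convex set is within $o(1)$ of such an $x_v$. Any two vertices of community $i$ are therefore joined by a chain in that community whose consecutive scaled profiles are within $2\xi$.

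For small $\xi$, \eqref{eq:dist} shows that consecutive rows of the chain are within $\delta/2$. At radius $3\delta/4$ the components are then exactly the communities, even after an $o(1)$ perturbation of $X$. At smaller radii the components refine the communities, so single linkage returns the true partition.

(2) Choose $\alpha$ with $1/t_r<\alpha<1/t$, and work on the events of Lemmas \ref{lem:entry} and \ref{lem:profile}(b). Whichever set $\cY$ of at most $r$ encodings the algorithm chooses, there are $i\ne j$, $x\in\mathcal C_i(\alpha)$, and $x'\in\mathcal C_j(\alpha)$ with $x-x'\in\cZ(\cY)$. Let $p=\lceil n^{(1-t\alpha)/2}\rceil$. Take $p$ vertices of community $i$ with profile $\lfloor\Delta x\rfloor$, and $p$ vertices of community $j$ with profile $\lfloor\Delta x'\rfloor$.

For $y\in\cY$ and $a\in K(y)^\perp$, we have $a^\top(x-x')y=0$. By Lemma \ref{lem:entry}, each column of $X$ varies by at most $C/\log\log n$ over these $2p$ vertices. Form $X'$ by replacing all $2p$ rows with one of them. For large $n$, $\|X'-X\|_\infty\le\eta_n:=(\log\log n)^{-1/2}$.

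The list $\Phi(X')$ is invariant under permutations of the $2p$ vertices. If it contained the true partition, it would contain at least $\frac12\binom{2p}{p}$ partitions, which exceeds $\exp(n^{o(1)})$. Hence with high probability the true partition is not in $\Phi(X')$, and the algorithm does not succeed.
\end{proof}

\end{document}
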